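# Reducing Array Quantifiers to Scalar Quantifiers in Linear Time using Nested Constant Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the removal of existentially quantified array variables from quantifier-free formulas in the extensional theory of arrays (ARR), allowing new existential quantifiers over indices, values and Booleans. The procedure of Komuravelli, Bjørner, Gurfinkel and McMillan takes exponential time for one variable. We remove a whole block of variables from a formula of size $n$, with subterms shared and the set of sorts fixed. First, time $O(n\log n)$ suffices, even for nested arrays and finite index domains, if the output may use if-then-else and one arbitrary array, a *seed*, of each sort. Time $O(n)$ suffices if some basic sort is infinite and seeds nested one level deeper, such as constant arrays, are also available. Second, for output in the original language we give an $O(n^2)$ procedure and a matching lower bound. This procedure assumes one projected sort that is not stored in other arrays, with infinitely many indices and at least two values. Third, under the same assumptions and given a seed, we obtain a finite Model Based Projection (MBP) of linear size. Finally, for flat integer arrays we reach $O(n\log^2 n)$ with if-then-else and no seed.

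## I. Introduction

Symbolic model checkers repeatedly project variables out of formulas. When the heap is modeled by arrays, many of these variables are arrays. Komuravelli, Bjørner, Gurfinkel and McMillan [1] showed that an existential array quantifier can be traded for existential quantifiers over values, and also over indices when the index domain may be finite. Their quantifier elimination (QE) procedure, ArrayQE, handles one variable in exponential time. Following only the cases true in a given model turns it into a polynomial-time under-approximation, ArrayMBP. Later work has improved the under-approximations [2], used them to find quantified invariants [3], and eliminated array quantifiers in richer languages [4]. We know of no earlier subquadratic bound for the exact problem.

We show that exact projection can be done in linear time. The key fact is that, whenever witnesses for the quantified arrays exist, all witnesses of one sort can be chosen along a single short sequence of writes and restarts. One term with scalar parameters describes every such sequence. Projection then becomes a substitution, with no case analysis on the formula.

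The sequence must start somewhere, so the output needs an array term whose value is irrelevant. We call it a *seed*. The output also needs a way to choose among arrays, either if-then-else or an array of arrays. We prove that a quadratic cost can be unavoidable when either ingredient is missing.

For a fixed set of sorts, and with subterms shared, our contributions are:

- (a) projection of any block of arrays in time $O(n\log n)$ with seeds and if-then-else, and in time $O(n)$ with nested seeds over an infinite index sort (Sec. III-A);
- (b) projection in time $O(n^2)$ in the language of [1], for one outermost array sort with infinitely many indices and at least two values (Sec. III-B);
- (c) in that setting and with a seed, a finite MBP of linear size that never splits on indices (Sec. III-C);
- (d) projection of flat integer arrays in time $O(n\log^2 n)$ with if-then-else and no seed (Sec. III-D);
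- (e) lower bounds showing that (b) is optimal, and that the $O(n\log n)$ bound is optimal for substitutions that are independent of the formula and add no array sort (Sec. IV).

## II. Preliminaries

A sort is either *basic*, such as `bool` or `int`, or an array sort $\mathtt{arr}(I,V)$ with $I$ basic. Variables of basic sort are *scalars*. Basic sorts have depth $0$, and the depth of $\mathtt{arr}(I,V)$ is one more than that of $V$.

The *plain language* has equality, the Boolean connectives, $rd$, $wr$, and any further symbols whose arguments and results have basic sorts. Formulas are terms of sort `bool`. The term $wr(a,\bar i,\bar v)$ abbreviates successive writes of the values $\bar v$ at the indices $\bar i$.

By the read-after-write and extensionality axioms, a model of ARR interprets $\mathtt{arr}(I,V)$ as a nonempty set of functions from $I$ to $V$ that is closed under changing one value. Then $rd$ is application and $wr$ is update. The set need not contain all functions. A model $M$ also interprets the variables, and $t^M$ is the value of a term $t$. Our equivalences are proved one model at a time, so they hold modulo any theory of the basic sorts, such as Linear Integer Arithmetic (LIA).

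The input is always $\exists\bar a\cdot\varphi$. Here $\varphi$ is plain and quantifier-free, and the *block* $\bar a$ consists of array variables occurring in $\varphi$. The other variables of $\varphi$ are *free*. Terms are stored as directed acyclic graphs, and the size $n$ of $\varphi$ counts nodes and edges. Time is measured on a RAM with logarithmic word size.

Where stated, the output may use two extensions.

- The term $ite(p,s,t)$, at any sort.
- A *seed* of sort $A$, which is a term of sort $A$ and constant size containing no variable of $\bar a$. A free variable of that sort is a seed, and so is a constant array (see [5]). A fresh free variable also serves, since our equivalences hold for every value of the seed.

We use one classical result [6]. For $N$ a power of two, the *Beneš network* consists of $O(N\log N)$ two-by-two switches, can be built in time $O(N\log N)$, and realizes exactly the permutations of its $N$ inputs. We write a switch as two $ite$ terms sharing a fresh Boolean variable.

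## III. QE and MBP for the theory ARR

As in [1], QE here means finding an equivalent formula $\exists\bar x\cdot\rho$, where $\rho$ is quantifier-free and each variable in $\bar x$ is a scalar or has the value sort of the block. An MBP sends each model $M$ of $\varphi$ to a formula that holds in $M$ and entails $\exists\bar a\cdot\varphi$. It is *finite* if it has finitely many results. Like ArrayMBP, our MBP leaves existential quantifiers of the value sort.

### A. Quantifier elimination with seeds

Let $\mathcal A$ be the least set that contains the array sorts in $\varphi$ and contains $V$ whenever $\mathtt{arr}(I,V)\in\mathcal A$ and $V$ is an array sort. Put $K=|\mathcal A|$. We assume a seed $z_A$ for each $A\in\mathcal A$.

The building block is a *selector*. Given a nonempty list $\bar s$ of terms of sort $A$, the call $\mathrm{Select}(\bar s,m)$ returns $m$ terms that contain fresh scalars, the *controls*. We require that, for every map $f:[1,m]\to[1,|\bar s|]$, some values of the controls make the $k$th term equal to $s_{f(k)}$ for all $k$.

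**Lemma 1.** *Let $N=|\bar s|+m$.*

*(a) A selector using $ite$ can be built in time $O(N\log N)$.*

*(b) Given an infinite basic sort $P$ and a seed of sort $\mathtt{arr}(P,A)$, a selector without $ite$ can be built in time $O(N)$.*

Alg. 1 has two passes. The first builds a list $B_A$ of possible starting points of each sort: the seed, the free arrays, and arrays read out of deeper starting points. The second builds a *chain* $\bar c_A$. Each step of the chain either restarts from a member of $B_A$ or writes once to the previous array.

**Algorithm 1:** ChainQE$(\exists\bar a\cdot\varphi)$. All $i_k$ and $j_k$ are fresh.

```
 1  L ← 27Kn
 2  for A ∈ 𝒜, by decreasing depth:
 3      B_A ← z_A and the free variables of sort A
 4      for each A' = arr(I',A) in 𝒜:
 5          (y_1,…,y_L) ← Select(B_A', L)
 6          append rd(y_1,i_1),…,rd(y_L,i_L) to B_A
 7  for A = arr(I,V) in 𝒜, by increasing depth:
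 8      (g_1,…,g_L) ← Select(B_A, L)
 9      (v_1,…,v_L) ← fresh scalars if V is basic, else Select(c̄_V, L)
10      c_0 ← z_A
11      for k = 1,…,L:  c_k ← Select((g_k, wr(c_{k-1},j_k,v_k)), 1)
12      c̄_A ← (c_1,…,c_L)
13      (t_a : a ∈ ā of sort A) ← Select(c̄_A, number of such a)
14  return ∃x̄ · φ[t̄/ā], where x̄ lists all fresh scalars
```

For example, consider
$$\exists a\cdot\bigl(b=wr(a,i,v)\lor c=wr(a,j,v)\bigr)\land rd(a,k)>5 .$$
Any witness is one write away from $b$ or from $c$. Hence $a$ may be replaced by $wr(ite(p,b,c),i',w)$, with $p,i',w$ existentially quantified. This is a restart followed by one write.

**Correctness and Complexity.** The following two theorems are our main result. They and Lemma 1 are proved in Appendix A.

**Theorem 1.** *Given a seed and selectors for every sort in $\mathcal A$, ChainQE returns a formula $\exists\bar x\cdot\varphi[\bar t/\bar a]$ equivalent to $\exists\bar a\cdot\varphi$, where $\bar x$ consists of scalars. The terms $\bar t$ depend on $\varphi$ only through $n$, $\mathcal A$ and its lists of bound and free array variables.*

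**Theorem 2.** *Assume a seed for every sort in $\mathcal A$.*

*(a) With $ite$, ChainQE runs in time $O(K^2n\log(Kn))$. No assumption on the sizes of the domains is needed.*

*(b) Given also an infinite basic sort $P$ and a seed of sort $\mathtt{arr}(P,A)$ for each $A\in\mathcal A$, ChainQE runs in time $O(K^2n)$ and introduces no $ite$.*

### B. Quantifier elimination in the plain language

Call the input *single-sort* if all of the following hold:

- every variable of $\bar a$ has the same sort $A=\mathtt{arr}(I,V)$;
- no term of $\varphi$ has a sort $\mathtt{arr}(I',A)$;
- $I$ is infinite and $V$ has at least two elements.

The sort $V$ may be an array sort. The last condition is also what the rule ElimDiseq of [1] needs.

Let $U$ be the set of terms of sort $A$ in $\varphi$. Each is a variable or a write. Let $R$ be the set of reads from members of $U$ in $\varphi$, and $E$ the set of equalities between them in $\varphi$. Introduce a variable $s_r:V$ for each $r\in R$ and a Boolean $p_e$ for each $e\in E$. For a subterm $t\notin U$, let $t^*$ result from replacing the outermost members of $R\cup E$ by these variables. Then $t^*$ has no subterm of sort $A$.

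Given values for $\bar s$, $\bar p$ and the free variables, a *realization* is a family of arrays $(\alpha_u)_{u\in U}$ with

- (D1) $\alpha_b=b$ for each free variable $b\in U$;
- (D2) $\alpha_{u'}=wr(\alpha_u,j^*,v^*)$ for each $u'=wr(u,j,v)$ in $U$;
- (D3) $s_r=rd(\alpha_u,j^*)$ for each $r=rd(u,j)$ in $R$;
- (D4) $p_e\Leftrightarrow\alpha_u=\alpha_{u'}$ for each equality $e$ in $E$ between $u$ and $u'$.

**Lemma 2.** *For single-sort input, some values of $\bar a$ satisfy $\varphi$ and give $E$ the truth values $\bar p$ if and only if some values of $\bar s$, together with $\bar p$, satisfy $\varphi^*$ and admit a realization.*

Let $j_1,\dots,j_q$ be the starred indices in (D2) and (D3). The *tail* of an array is its restriction to the remaining indices. The procedure GridQE represents an array by its entries at $\bar j$ and a Boolean vector, its *tag*, that names its tail.

Let $b_1,\dots,b_k$ be the free variables in $U$, and let $m=|\bar a|$. For each such free $b$ put
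$$\hat b=wr\bigl(b,\bar j,(rd(b_1,j_1),\dots,rd(b_1,j_q))\bigr).$$
Thus $\hat b=\hat b'$ says that $b$ and $b'$ have the same tail. Tags have length $k+m$:

- for free $b$, let $\tau_b=(\hat b=\hat b_1,\dots,\hat b=\hat b_k,\bot,\dots,\bot)$;
- for $a\in\bar a$, let $\tau_a$ consist of fresh Booleans;
- let $\tau_{wr(u,j,v)}=\tau_u$.

Let $x_{u,l}$ be $rd(u,j_l)$ if $u$ is a free variable, and a fresh variable otherwise. Let $\lambda_l$ be $\bigwedge_{l'<l}j_{l'}\ne j_l$. GridQE conjoins $\varphi^*$ with the following formulas, for the writes, reads and equalities of (D2)–(D4) and all $l\le q$:
$$(j^*=j_l\land x_{u',l}=v^*)\lor(j^*\ne j_l\land x_{u',l}=x_{u,l}),\tag{1}$$
$$j^*=j_l\Rightarrow s_r=x_{u,l},\tag{2}$$
$$p_e\Leftrightarrow\Bigl(\tau_u=\tau_{u'}\land\bigwedge_{l\le q}(\lambda_l\Rightarrow x_{u,l}=x_{u',l})\Bigr).\tag{3}$$
It then replaces each new Boolean by an equality between two fresh variables of sort $V$, and quantifies all new variables existentially.

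**Correctness and Complexity.** Appendix B proves Lemma 2 and the remaining theorems of this section.

**Theorem 3.** *For single-sort input, GridQE computes in time $O(n^2)$ an equivalent formula $\exists\bar v:V\cdot\rho$ with no new free variables, where $\rho$ is plain and quantifier-free.*

### C. Model Based Projection

Consider single-sort input and a seed $z$ of sort $A$. For $S\subseteq E$ put
$$\varphi_S=\varphi\land\bigwedge_{e\in S}e\land\bigwedge_{e\in E\setminus S}\neg e .$$
In what follows, $p_e$ is $\top$ for $e\in S$ and $\bot$ otherwise.

Form a graph on $U$. Each write $wr(u,j,v)$ is joined to $u$ by an edge labeled $j^*$, and the two sides of each equality in $S$ are joined by an unlabeled edge. For a component $C$, let $J_C$ list the starred indices of the writes in $C$ and of the reads from members of $C$. Call $C$ *anchored* if it contains a free variable.

Choose a rooted spanning tree of each component, taking a free variable as root if there is one. Define terms $\theta_u$ from the root down, with fresh variables of sort $V$ at each step:

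- an anchored root $b$ has $\theta_b=b$;
- the root $u$ of any other component $C$ has $\theta_u=wr(z,J_C,\bar w)$;
- a child $u'$ of $u$ has $\theta_{u'}=\theta_u$ across an unlabeled edge, and $\theta_{u'}=wr(\theta_u,j^*,w)$ across an edge labeled $j^*$.

Conjoin $\varphi^*$ with (D1)–(D4), writing $\theta_u$ for $\alpha_u$. Each instance of (D4) is now an equality or a disequality. Omit a disequality when its sides lie in different components that are not both anchored. Let $\psi_S$ be the result, with the new variables existentially quantified.

**Theorem 4.** *For single-sort input with a seed, $\psi_S$ is computed in time $O(n)$ and is equivalent to $\exists\bar a\cdot\varphi_S$. It introduces no $ite$, and its quantifiers have sort $V$. Hence $M\mapsto\psi_{\{e\in E\,:\,M\models e\}}$ is a finite MBP with at most $2^{|E|}$ results, each of size $O(n)$.*

In particular, if $\varphi$ has each member of $E$ or its negation as a conjunct, one model yields the exact projection. On $\bigwedge_{k\le m}s_k=rd(a,i_k)$, the integer version of ArrayMBP orders the indices and so has at least $m!$ results. The MBP above has one.

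### D. QE for ARR+LIA

Over the integers, a seed can be avoided at the cost of a logarithmic factor. If the input has a free array, it serves as the seed. Otherwise we give the indices short binary names and represent each array by a pointer to a binary tree. A write copies one path of the tree, and a true array equality becomes an equality of pointers. Consistency of the pointers is checked by sorting.

**Theorem 5.** *Suppose the only sorts are `bool`, `int` and $\mathtt{arr}(\mathtt{int},\mathtt{int})$. In time $O(n\log^2n)$ one can compute a formula $\exists\bar x\cdot\rho$ equivalent to $\exists\bar a\cdot\varphi$, where $\bar x$ consists of scalars and $\rho$ is quantifier-free. It may use LIA and $ite$, and it has no constant arrays or new free variables. If the input has no free array, $\rho$ has no array terms.*

## IV. Lower Bounds

Let $A=\mathtt{arr}(I,V)$ with $V$ basic. The *integer structure* interprets both $I$ and $V$ by the integers and $A$ by all functions. An equivalence valid in ARR or in ARR+LIA holds in this structure. Below, $\bar x$ consists of scalars and $\rho$ is quantifier-free. In (a) and (c), the output may contain any symbols on basic sorts, extra free arrays and constant arrays, but $A$ is its only array sort.

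**Theorem 6.**

*(a) Suppose $\rho$ has no $ite$ of sort $A$, and $\exists\bar x\cdot\rho$ is equivalent in the integer structure to*
$$\exists a\cdot\Bigl(\bigvee_{k\le m}a=b_k\Bigr)\land\Bigl(\bigvee_{l\le m}a=c_l\Bigr).$$
*Then $\rho$ contains at least $m^2$ array equalities.*

*(b) Let $I$ and $V$ be distinct infinite sorts with only equality and $ite$. Suppose $\rho$ has no array terms, and $\exists\bar x\cdot\rho$ is equivalent to*
$$\exists a\cdot v\ne w\land\bigwedge_{k\le m}\bigl(rd(a,i_k)=v\land rd(a,j_k)=w\bigr).$$
*Then $\rho$ contains at least $m^2$ index equalities.*

*(c) For a permutation $\pi$ of $[1,m]$, let $\varphi_\pi$ be $\bigwedge_k a_k=b_{\pi(k)}$. Suppose one vector $\bar t$ of terms without $\bar a$ satisfies $\exists\bar a\cdot\varphi_\pi\equiv\exists\bar x\cdot\varphi_\pi[\bar t/\bar a]$ in the integer structure for every $\pi$. Then $\bar t$ contains at least $\log_2 m!$ distinct $ite$ terms of sort $A$.*

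The proof is in Appendix C. All three families have size $O(m)$. Part (a) shows that Theorem 3 is optimal, even if seeds of sort $A$ are allowed. Part (b) shows that, over pure equality and without a seed, auxiliary scalars and $ite$ cannot remove the quadratic cost of the Ackermann reduction [7]. Part (c) matches Theorem 2(a) for substitutions independent of the formula.

## V. Related Work

The closest work is [1], which builds on the partial equalities of Stump et al. [8]. The e-graph procedures of [2] compute approximations of QE. Raya and Ringeissen [4] eliminate array quantifiers in a language with cardinality constraints by decomposing into Venn regions.

For satisfiability, polynomial reductions that instantiate the axioms over all index terms are well known [9], [10]. A near-quadratic translation of a richer array logic appears in [11]. GridQE adapts index instantiation, with tags added to preserve equivalence in the free arrays. The main novelty here lies in the subquadratic procedures and the lower bounds.

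Our graphs are the weak equivalence graphs of Christ and Hoenicke [12]. Redefining an array away from its relevant indices, according to whether it is tied to a shared array, resembles the amalgamation argument of [13]. Programmable terms are in the spirit of Valiant's universal circuits [14], and Lemma 1(a) is the standard generalized connection network [15]. Theorem 5 combines path copying [16] with the known method of checking memory accesses by sorting and routing [17], [18].

## VI. Conclusion and Future Work

The cost of projecting arrays depends on the output language. For single-sort input it is $\Theta(n^2)$ in the plain language. For any fixed set of sorts it is $O(n\log n)$ with seeds and $ite$, and linear with nested seeds over an infinite index sort. We do not know whether seeds and $ite$ allow linear size when the construction may depend on the formula. Our results are worst-case bounds, and we have not implemented the procedures. Since the new scalars can occur inside write terms, their effect on a Horn clause solver remains to be measured.

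## Appendix A. Proofs of statements about ChainQE

**Proof of Lemma 1.** (a) Pad the inputs and outputs, by repetition, to a common power of two that is at most $2N$. Pass the inputs through a Beneš network, obtaining $s'_1,s'_2,\dots$. Put $y_1=s'_1$ and $y_k=ite(p_k,y_{k-1},s'_k)$ with $p_k$ fresh. Pass $\bar y$ through a second Beneš network.

Given $f$, order the outputs so that those requesting the same input form a consecutive run. Set the first network to bring each requested input to the start of its run. Set $\bar p$ to copy it along the run. Set the second network to restore the original order of the outputs.

(b) Let $y$ be the seed, and let $\bar p,\bar q$ be fresh variables of sort $P$. Build $T=wr(y,\bar p,\bar s)$ once and return $rd(T,q_1),\dots,rd(T,q_m)$. Given $f$, take $\bar p$ pairwise distinct and $q_k=p_{f(k)}$. ∎

**Proof of Theorem 1.** The claim about $\bar t$ is clear from Alg. 1. The output entails the input because its body is a substitution instance of $\varphi$. For the converse, let $M\models\varphi$. We replace the witnesses $\bar a^M$ by others that lie on short chains.

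*Step 1: relevant terms.* Let $s=t$ be an array equality in $\varphi$ that is false in $M$, at a sort of depth $d\le K$. By extensionality there are indices $\delta_1,\dots,\delta_d$ with
$$s^M(\delta_1)\cdots(\delta_d)\ne t^M(\delta_1)\cdots(\delta_d).$$
Name these indices by new variables, and form the $d$ successive reads from each of $s$ and $t$. Let $\mathcal T$ consist of all these reads and all subterms of $\varphi$. Then $|\mathcal T|\le n'$, where $n'=3Kn$. Note that $L=9n'$.

*Step 2: graphs.* For each $A\in\mathcal A$, by decreasing depth, we define the following.

- $X_A$ contains the values of the terms of sort $A$ in $\mathcal T$, and the entries *requested* (see below) by the sorts $\mathtt{arr}(I',A)\in\mathcal A$.
- $F_A$ contains those members of $X_A$ that are values of free variables, or that equal $x(i)$ for some index $i$ and some $x\in F_{A'}$ with $A'=\mathtt{arr}(I',A)\in\mathcal A$.
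- $G_A$ is a multigraph on $X_A$. For each write $w=wr(s,j,v)$ of sort $A$ in $\mathcal T$, it has an edge between $s^M$ and $w^M$ labeled $j^M$.
- For a component $C$ of $G_A$, the set $J_C$ contains the labels of its edges, and $j^M$ for each $rd(s,j)\in\mathcal T$ with $s^M\in C$.
- If $C$ meets $F_A$, choose a root $r_C\in C\cap F_A$ and put $g_C=r_C$. Otherwise choose any root $r_C\in C$ and put $g_C=z_A^M$.
- The sort $A$ requests $x(i)$ and $y(i)$ for each edge $\{x,y\}$ labeled $i$. It also requests $r_C(i)$ for each component $C$ and each $i\in J_C$.

All members of a component $C$ agree outside $J_C$. Each read or write in $\mathcal T$ causes at most three requests. Hence
$$|X_A|\le4n'\qquad\text{and}\qquad\sum_C|J_C|\le n'.\tag{4}$$
Requests add vertices but no edges or reads, which is why these bounds do not compound from one depth to the next.

*Step 3: new values.* Define a sort-preserving map $h$ by increasing depth. It is the identity on basic sorts and on arrays of sort $A$ outside $X_A$. For $x$ in a component $C$ of $G_A$, put
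$$h(x)(i)=\begin{cases}h(x(i))&\text{if }i\in J_C,\\ g_C(i)&\text{otherwise.}\end{cases}$$
This is a finite update of $g_C$, so it is an array of $M$. The map has three properties.

(H1) *$h$ fixes every member of $F_A$.* We use induction on the depth of $A=\mathtt{arr}(I,V)$. Let $x\in F_A\cap C$. Then $g_C=r_C$, which agrees with $x$ outside $J_C$. For $i\in J_C$, the entry $x(i)$ is basic, or lies outside $X_V$, or lies in $F_V$ by the definition of $F_V$. In each case $h$ fixes it.

(H2) *For $rd(s,j)\in\mathcal T$, we have $h(s^M)(j^M)=h(s^M(j^M))$.* This holds because $j^M\in J_C$ for the component $C$ of $s^M$.

(H3) *For an edge $\{x,y\}$ labeled $i$, we have $h(y)=wr(h(x),i,h(y(i)))$.* Indeed, $x$ and $y$ lie in one component $C$ and agree outside $i$. So $h(x)$ and $h(y)$ agree outside $i$. Also $h(y)(i)=h(y(i))$, since $i\in J_C$.

*Step 4: the new values are witnesses.* Let $M'$ be $M$ with each $a\in\bar a$ reinterpreted as $h(a^M)$. We show by induction that $t^{M'}=h(t^M)$ for every subterm $t$ of $\varphi$.

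Variables are covered by the definition of $M'$ and (H1). Reads are covered by (H2), and writes by (H3). A symbol on basic sorts receives unchanged arguments. A true array equality stays true because $h$ is a function.

For a false array equality $s=t$, applying (H2) $d$ times gives
$$h(s^M)(\delta_1)\cdots(\delta_d)=s^M(\delta_1)\cdots(\delta_d),$$
and likewise for $t$. So $h(s^M)\ne h(t^M)$, and the equality stays false. Hence $M'\models\varphi$.

*Step 5: setting the scalars.* We first arrange, by decreasing depth, that the values of $B_A$ include $z_A^M$ and all of $F_A$. The seed and the free variables are in the list. Any other member of $F_A$ is $x(i)$ for some $x\in F_{A'}$. By induction $x$ is a value of $B_{A'}$, so one term on line 6 can be set to $x(i)$. There are enough such terms, because $|F_A|\le L$.

We next arrange, by increasing depth, that the values of $\bar c_A$ include $h(X_A)$. For each component $C$ in turn, the chain does the following.

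1. It restarts at $g_C$, which is a value of $B_A$.
2. It writes $h(r_C(i))$ at each $i\in J_C$, reaching $h(r_C)$.
3. It walks around a spanning tree of $C$, crossing each tree edge twice. By (H3), one write takes $h(x)$ to $h(y)$ when the walk moves from $x$ to $y$.

Each value written is the image under $h$ of a requested entry. It is therefore basic or in $h(X_V)$, and line 9 can supply it. By (4), the number of steps is at most
$$\sum_C\bigl(1+|J_C|+2(|C|-1)\bigr)\le 9n'=L.$$
Any remaining steps are set arbitrarily.

Finally, set the selectors on line 13 so that each $t_a$ has the value $h(a^M)$. By Step 4, $\varphi[\bar t/\bar a]$ holds. ∎

**Proof of Theorem 2.** Each array sort has one value sort, so lines 5–6 run at most $K$ times. Thus $\sum_A|B_A|\le n+K+KL$, and each list $B_A$ is passed to at most two selectors. Lines 9 and 13 make at most $2K$ calls, each with $O(L)$ inputs and outputs. Line 11 makes $KL$ calls of constant size.

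So the selectors have $O(KL)=O(K^2n)$ inputs and outputs in total. The other terms take time $O(KL)$ to build, and the substitution takes time $O(n)$. Lemma 1 gives both bounds. ∎

## Appendix B. Proofs of statements about single-sort input

**Proof of Lemma 2.** Given values for $\bar a$, let $\alpha_u$ and $s_r$ be the values of $u$ and $r$. Conversely, given a realization, interpret each $a\in\bar a$ as $\alpha_a$. By induction on subterms, using (D1)–(D4), each $u\in U$ has the value $\alpha_u$ and each other subterm $t$ has the value of $t^*$. This applies in particular to $\varphi$ and to each $e\in E$. ∎

**Proof of Theorem 3.** By Lemma 2, it suffices to show that (1)–(3) can be satisfied exactly when a realization exists. Observe that two free arrays have equal tags exactly when they have equal tails.

Given a realization, put $x_{u,l}=\alpha_u(j_l)$. If $\alpha_a$ has the tail of a free array $b$, give $\tau_a$ the value of $\tau_b$. Otherwise let $\tau_a$ be true only at position $k+i$, where $a_i$ is the first block variable whose array has the same tail as $\alpha_a$. Writes preserve tails, so two members of $U$ now have equal tags exactly when their arrays have equal tails. Then (1)–(3) follow from (D2)–(D4).

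Conversely, suppose (1)–(3) hold. The model has infinitely many tails, since a fixed array can be changed at any of the infinitely many indices outside $\bar j$. So we can assign distinct tails to the distinct tag values that occur, giving $\tau_b$ the tail of $b$ for each free $b$. Let $\alpha_u$ have the tail assigned to $\tau_u$, and the entry $x_{u,l}$ at $j_l$ whenever $\lambda_l$ holds. Each value of $\bar j$ has exactly one such $l$. Thus $\alpha_u$ is well defined, and it is a finite update of an array of the model. Now (D1) holds by construction, and (1), (2), (3) give (D2), (D3), (D4).

Replacing Booleans by equalities preserves equivalence because $V$ has at least two elements. There are $O(n)$ terms $\hat b$, tags and formulas $\lambda_l$, each adding size $O(n)$. Each write, read and equality adds constraints of size $O(n)$. The total time is $O(n^2)$. ∎

**Proof of Theorem 4.** The graph has size $O(n)$, and the lists $J_C$ have total length at most $n$. This gives the time bound. For the equivalence we use Lemma 2.

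Suppose $\varphi^*$ holds and $\alpha$ is a realization. The arrays $\alpha_u$ of one component $C$ agree outside $J_C$. If $C$ is anchored, put $\beta_u=\alpha_u$. Otherwise let $\beta_u$ agree with $\alpha_u$ on $J_C$ and with $z$ elsewhere.

The arrays $\beta_u$ at the two ends of an edge agree outside its label, and are equal if it has none. So the fresh variables can be chosen, from the root down, to give each $\theta_u$ the value $\beta_u$. Conditions (D1)–(D3) hold for $\beta$, since anchored components are unchanged and the indices involved lie in $J_C$. Within a component, and between anchored components, $\beta_u=\beta_{u'}$ holds exactly when $\alpha_u=\alpha_{u'}$. Hence $\psi_S$ holds.

Conversely, suppose the body of $\psi_S$ holds. For each omitted disequality $e$, choose

- an index $i_e$ outside the values of $\bar j$, different for different $e$;
- an unanchored component $C_e$ containing one side of $e$;
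- a value $w_e$ different from the entry at $i_e$ of $\theta_{u'}$, where $u'$ is the other side.

Let $\alpha_u$ be the value of $\theta_u$, overwritten with $w_e$ at $i_e$ for every $e$ with $u\in C_e$. Only one side of $e$ is overwritten at $i_e$, so each omitted disequality now holds.

Anchored components are unchanged. Within any other component, all arrays agree at each $i_e$ both before and after the change, and no index in (D2) or (D3) equals $i_e$. So all retained conditions still hold, and $\alpha$ is a realization.

Finally, a model $M$ of $\varphi$ satisfies $\varphi_S$ for $S=\{e\in E:M\models e\}$, and $\varphi_S$ entails $\varphi$. The stated map is therefore an MBP. ∎

**Proof of Theorem 5.** If there is a free array, use it as the seed in Theorem 2(a), with $K=1$. Assume there is none.

For each equality $e\in E$ between $u$ and $u'$, conjoin $e\lor rd(u,\delta_e)\ne rd(u',\delta_e)$ to $\varphi$, where $\delta_e$ is a new existentially quantified integer. By extensionality this preserves equivalence, and the size remains $O(n)$. We apply Lemma 2 to the new formula. Given $\varphi^*$ and (D3), a false $p_e$ now forces $\alpha_u\ne\alpha_{u'}$. So only the forward direction of (D4) must be enforced.

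*Encoding.* We temporarily use three fresh function symbols $f,g,c:\mathtt{int}\to\mathtt{int}$. Let $H=\lceil\log_2(q+2)\rceil$. For each $l\le q$, take fresh Booleans $\beta_{l,1},\dots,\beta_{l,H}$, the *name* of $j_l$. Let $\nu_l$ be the integer with these binary digits, written by Horner's rule. For each $u\in U$, take a fresh integer $\pi_u$. Abbreviate
$$ch(x,\beta)=c\bigl(2x+ite(\beta,1,0)\bigr),\qquad \pi_u^{l,0}=\pi_u,\qquad \pi_u^{l,d}=ch(\pi_u^{l,d-1},\beta_{l,d}).$$
Conjoin the following to $\varphi^*$:

1. $f(j_l)=\nu_l$ and $g(\nu_l)=j_l$, for each $l$;
2. $s_r=\pi_u^{l,H}$, for each read $r$ from $u$ with starred index $j_l$;
3. for each write $u'=wr(u,j,v)$ with starred index $j_l$, the equality $\pi_{u'}^{l,H}=v^*$ and, for $1\le d\le H$,
$$ch(\pi_{u'}^{l,d-1},\neg\beta_{l,d})=ch(\pi_u^{l,d-1},\neg\beta_{l,d});$$
4. $p_e\Rightarrow\pi_u=\pi_{u'}$, for each equality $e$ between $u$ and $u'$.

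Only $O(n)$ pairs $(u,l)$ appear, so the size is $O(n\log n)$.

Suppose these constraints hold for some $f,g,c$. By item 1, two indices are equal exactly when their names are equal. So we may define $\alpha_u(j_l)$ as the value of $\pi_u^{l,H}$ for every $l$, and let all $\alpha_u$ agree with one fixed array elsewhere. Items 2 and 4 give (D3) and the forward direction of (D4).

For (D2), item 3 gives the correct entry at $j_l$. If $j_{l'}\ne j_l$, let $d$ be the first position where their names differ. Item 3 gives $\pi_{u'}^{l',d}=\pi_u^{l',d}$, and hence $\alpha_{u'}(j_{l'})=\alpha_u(j_{l'})$. Thus $\alpha$ is a realization.

Conversely, take a realization. Give distinct names to the distinct values of $\bar j$, and choose $f$ and $g$ to satisfy item 1. Represent $\alpha_u$ by the complete binary tree of height $H$ with label $\alpha_u(j_l)$ at the leaf addressed by the name of $j_l$, and label $0$ at unused leaves.

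Code each leaf by its label. Code the subtrees of positive height by integers, so that two of them have the same code exactly when they are equal as labeled trees. If such a subtree has code $x$, let $c(2x)$ and $c(2x+1)$ be the codes of its two children. This is well defined. Let $\pi_u$ be the code of the tree for $\alpha_u$. Then items 2–4 hold.

*Removing $f$, $g$ and $c$.* Replace each application by a fresh integer, including applications inside arguments. For each of the three symbols this gives $N=O(n\log n)$ pairs $(x_k,y_k)$ of argument and result. A suitable function exists exactly when $x_k=x_{k'}$ implies $y_k=y_{k'}$ for all $k,k'$.

If the list is nonempty, pad it to a power of two by repeating a pair. Pass the pairs through a Beneš network, using the same controls for both coordinates. Require of adjacent outputs that
$$x'_k<x'_{k+1}\ \lor\ (x'_k=x'_{k+1}\land y'_k=y'_{k+1}).$$
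If the pairs come from a function, sorting them satisfies this condition. If the condition holds, pairs with equal arguments are consecutive and have equal results. The cost is $O(N\log N)=O(n\log^2n)$. Quantifying all new scalars existentially completes the construction. ∎

## Appendix C. Proofs of the lower bounds

**Proof of Theorem 6.** Call two arrays *far apart* if they differ at infinitely many indices. The functions $x\mapsto x+t$, for $t\in\mathbb Z$, are far apart from each other and from every constant function.

(a) Every array term of $\rho$ is a sequence of writes on a *base*, which is a variable or a constant array. Suppose that, for some $k$ and $l$, no equality in $\rho$ has sides with bases $b_k$ and $c_l$. Interpret the array variables by the functions above, all distinct except that $b_k=c_l$. The input formula is true, so $\rho$ holds for some values of $\bar x$.

Choose an index $i$ that is not the value of any index term in $\rho$, and change $c_l$ at $i$. We claim that terms with base $c_l$ change only at $i$, where they agree with $c_l$, and that all other terms keep their values. The proof is by induction on terms.

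Reads and writes never use the index $i$, so only array equalities need attention. If both sides have base $c_l$, they agree at $i$ before and after the change. If exactly one side does, the other base is not $b_k$, so the sides are far apart before and after. This proves the claim.

So $\rho$ still holds, although no $b_{k'}$ now equals any $c_{l'}$. This is a contradiction. Hence each of the $m^2$ pairs of bases has its own equality.

(b) The input is equivalent to $v\ne w\land\bigwedge_{k,l}i_k\ne j_l$. Choose $v\ne w$, distinct values for the $2m$ indices, and values of $\bar x$ satisfying $\rho$. If $\rho$ has fewer than $m^2$ index equalities, then for some $k,l$ none of them compares the value of $i_k$ with that of $j_l$.

Let $\mu$ send the value of $j_l$ to that of $i_k$ and fix all other indices. Apply $\mu$ to the values of all index variables, including those in $\bar x$. By induction, the value of each index term is mapped by $\mu$, and every other term keeps its value. Indeed, an index equality could change only by comparing the two merged values. So $\rho$ holds with $i_k=j_l$, a contradiction.

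(c) Interpret the array variables by distinct functions $x\mapsto x+t$. Each formula $\exists\bar a\cdot\varphi_\pi$ is true, so some values $\bar x_\pi$ make $t_k=b_{\pi(k)}$ for all $k$.

Starting at $t_k$, follow the selected branch of each $ite$ and the array argument of each write, until a variable or constant array is reached. Its value differs from that of $t_k$ at finitely many indices, so it must be $b_{\pi(k)}$. Thus $\pi$ is determined by the truth values, under $\bar x_\pi$, of the conditions of the $ite$ terms of sort $A$. If there are $T$ such terms, then $2^T\ge m!$. ∎
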